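# EXISTENCE OF SOLUTIONS OF NONCONVEX SCALAR DIRICHLET PROBLEMS AFTER A SMALL HOMOGENEOUS PERTURBATION OF THE INTEGRAND

Claude

*Autonomous unpublished manuscript*

Generic existence theorems for nonconvex multiple integrals use perturbations of the integrand which depend on the independent variable. We show that, for the scalar Dirichlet problem for $\int_\Omega W(\nabla u)\,dx$, existence can be restored without this dependence, in every dimension. Let $\Omega$ be a bounded Lipschitz domain. Let $W$ be continuous and, outside some ball, twice continuously differentiable and uniformly convex with $p$-growth. Then there is a continuous integrand $W_*(\nabla u)$, arbitrarily close to $W$ in the uniform norm, for which the minimum is attained for a generic boundary datum in $W^{1,p}(\Omega)$ and for countably many data given in advance. In dimension at least two, "generic" cannot in general be replaced by "every."

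## 1. Introduction

When an integrand is not convex in the gradient, minimizing sequences may oscillate and the infimum need not be attained. Zaslavski showed that this failure is exceptional: for most integrands $f(x,u,\nabla u)$, and for most cost functions in large classes of optimal control problems, a solution exists (see [15, 20]). The perturbation used in these results is built around an approximate solution [20, Lemma 7.1]. It depends on $x$, and in effect it prescribes the gradient at each point.

Such a perturbation is not available for the basic model of a homogeneous material,

$$\int_\Omega W(\nabla u)\,dx\to\min,\qquad u\in\varphi+W_0^{1,p}(\Omega). \tag{1.1}$$

A change of $W$ near a slope acts at all points where this slope occurs, and it does not distinguish an oscillation from a finer copy of it. This leads to the following question. Can (1.1) be made solvable by a small change of $W$ which depends on the gradient only?

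For scalar $u$ and affine $\varphi$, Cellina [8] and Friesecke [13] proved that a solution exists exactly when the slope of $\varphi$ lies in the set $\{W=W^{**}\}$ or in the interior of an $n$-dimensional face of the convex envelope $W^{**}$. Existence theorems for general data assume that every slope has this property; see Sychev [17] and Zagatti [19], and [12] for integrands depending on $x$. Under an assumption of the same kind, Celada and Perrotta [7] obtained existence for a dense set of lower order terms $g(u)$. For $n\ge2$ the assumption fails on a whole neighborhood of the double-well integrand (Proposition 2.2), so these results do not answer the question.

For simple integrals, autonomous perturbations were studied by Cellina and Mariconda [9], by Monteiro Marques and Ornelas [16] and, in Banach spaces, by Belcheva and Zlateva [4]. For the vectorial energies of crystals, Ball [3] asked which boundary conditions lead to attainment.

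In this paper we answer the question affirmatively for scalar problems in every dimension, for continuous integrands which are smooth and uniformly convex at infinity in the sense of (2.1). No assumption is made on the faces of $W^{**}$, and a single perturbed integrand works for a generic boundary datum. The result is one of density with respect to the integrand, in the uniform norm. We do not prove that the good integrands form a residual set, and we do not treat vectorial problems.

The proof produces existence for the nonconvex problem by destroying uniqueness for the convex one. Where two solutions of the convex problem differ, their gradients lie in an $n$-dimensional face, and there the oscillations can be realized exactly. We show that a fixed portion of any open set of given measure can be added to this region by a small perturbation. Two facts are used.

1. Transversally to the flat directions of a suitable convex integrand, a minimizer solves an elliptic equation exactly (Section 5).
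2. A harmonic quadratic polynomial has an orthonormal basis of null directions, and it remains a minimizer when the integrand is flattened along these directions (Section 6).

Several tools are borrowed. The translation argument in Lemma 4.2 is adapted from the uniqueness proof of De Silva and Savin [11]. Lemma 4.1 is the pyramid construction of [8]. Envelopes by cones are classical for problems with gradient constraints [5], and we combine them with the maximal function as in [1]. The estimate (5.3) is of the type proved by Carstensen and Müller [6]. The use of strict convexity to turn weak convergence into strong convergence goes back to [18].

## 2. Dirichlet problems with homogeneous integrands

Fix an integer $n\ge1$ and $p\in(1,\infty)$. We write $\operatorname{mes}$ for Lebesgue measure, $\operatorname{av}_A$ for the mean value over $A$, and $B_r(x)$ for an open ball, with $B_r=B_r(0)$. For $f:\mathbb R^n\to\mathbb R$ put $\|f\|=\sup|f|$.

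Denote by $\mathfrak M$ the set of continuous functions $f:\mathbb R^n\to\mathbb R$ which, outside some ball, are of class $C^2$ and satisfy

$$c_f|\xi|^{p-2}I\le D^2f(\xi)\le c_f^{-1}|\xi|^{p-2}I \tag{2.1}$$

with some $c_f>0$. Denote by $\mathfrak C$ the set of convex $f\in\mathfrak M$. Every continuous function agrees on a given ball with an element of $\mathfrak M$. The multiwell integrands $\prod_{i=1}^k|\xi-a_i|^2$ belong to $\mathfrak M$ with $p=2k$.

The following theorem is our main result.

**Theorem 2.1.** *Let $W\in\mathfrak M$ and $\epsilon>0$. Let $\Omega_1,\Omega_2,\dots$ be bounded Lipschitz domains in $\mathbb R^n$, and let $\mathcal D_i\subset W^{1,p}(\Omega_i)$ be countable sets. Then there exist a continuous function $W_*:\mathbb R^n\to\mathbb R$ with $\|W_*-W\|\le\epsilon$ and sets $\mathcal B_i\supset\mathcal D_i$, each a countable intersection of open everywhere dense subsets of $W^{1,p}(\Omega_i)$, such that for each $i$ and each $\varphi\in\mathcal B_i$ the following assertions hold:*

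(1) *the problem*

$$\int_{\Omega_i}W_*(\nabla u)\,dx\to\min,\qquad u\in\varphi+W_0^{1,p}(\Omega_i), \tag{2.2}$$

*has a solution, and in fact infinitely many;*

(2) *every solution of the corresponding problem for $W_*^{**}$ is a weak limit in $W^{1,p}(\Omega_i)$ of solutions of (2.2);*

(3) *there is an open subset of $\Omega_i$ of full measure, on each component of which the gradients of all solutions lie a.e. in one convex body on which $W_*^{**}$ is affine.*

Here a convex body is a compact convex set with nonempty interior. The exceptional data cannot be avoided.

**Proposition 2.2.** *Let $n\ge2$, $p=4$, $W(\xi)=|\xi-e_1|^2|\xi+e_1|^2$, and let $\Omega$ be a bounded Lipschitz domain. For every continuous $W_*$ with $\|W_*-W\|$ sufficiently small, there is an affine datum for which the Dirichlet problem for $W_*$ has no solution.*

## 3. A perturbation principle

Let $f$ be convex with superlinear growth. A *face* of $f$ is the projection to $\mathbb R^n$ of a proper face of its epigraph. Faces are compact, and $f$ is affine on each of them. Every $\xi$ lies in the relative interior of exactly one face, denoted by $F(\xi)$.

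A *cell* is an $n$-dimensional face. Let $O(f)$ be the union of the interiors of the cells, that is, the set where $f$ is locally affine. Let $\operatorname{Ext}f$ be the set of points which are faces. Each face is the convex hull of its points in $\operatorname{Ext}f$. If $f\in\mathfrak C$, then all faces other than points lie in one ball.

Let $\Omega$ be a bounded Lipschitz domain and let $\varphi\in W^{1,p}(\Omega)$. For a convex $f$ with $p$-growth, denote by $S(f,\varphi)$ the set of minimizers of $\int_\Omega f(\nabla u)$ in $\varphi+W_0^{1,p}(\Omega)$. It is nonempty, bounded, closed and convex, and its elements are continuous in $\Omega$. Define the open set

$$N(f,\varphi)=\{x\in\Omega:\ u(x)\ne v(x)\text{ for some }u,v\in S(f,\varphi)\}.$$

We omit $\varphi$ when it is fixed. Theorem 2.1 will be obtained by iterating the next result.

**Theorem 3.1.** *For each $\mu>0$ there is $\theta=\theta(n,\operatorname{mes}\Omega,\mu)>0$ with the following property. Let $f\in\mathfrak C$, let $G\supset\overline{\operatorname{Ext}f}$ be open, and let $\Xi\subset O(f)$ be compact. Let $\varphi\in W^{1,p}(\Omega)$, and let $E\Subset\Omega$ be open with $\operatorname{mes}E\ge\mu$. Then there are $g\in\mathfrak C$, with $\|g-f\|$ arbitrarily small, such that*

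$$\overline{\operatorname{Ext}g}\subset G,\qquad \Xi\subset O(g), \tag{3.1}$$

$$\operatorname{mes}(N(g,\varphi)\cap E)\ge\theta. \tag{3.2}$$

## 4. Preliminary results on convex problems

We use the following known results, together with the local boundedness theorem and the Harnack inequality for linear elliptic equations (see [14]).

**(F1)** Local minimizers for $f\in\mathfrak C$ are locally Lipschitz. The bound is uniform when the ball and the constant in (2.1), the growth constants of $f$, and the $W^{1,p}$ norm of the minimizer are controlled [12, Section 2].

**(F2)** Let convex functions $f_k$ with uniform two-sided $p$-growth converge to $f$ locally uniformly. A sequence of local minimizers for $f_k$ which is bounded in $L^1_{\rm loc}$ has a subsequence converging, locally uniformly and weakly in $W^{1,p}_{\rm loc}$, to a local minimizer for $f$. If $\|f_k-f\|\to0$, $\varphi_k\to\varphi$ in $W^{1,p}(\Omega)$ and $u_k\in S(f_k,\varphi_k)$, then the limit is in $S(f,\varphi)$ and the minimum values converge. This is a standard consequence of the De Giorgi estimates [14, Chapter 7].

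**(F3)** If $B$ is a ball, $Z\subset\mathbb R^n$ is compact, $m\in W^{1,\infty}(B)$ and $\nabla m\in\operatorname{int}\operatorname{conv}Z$ a.e., then there is $u\in m+W_0^{1,\infty}(B)$ with $\nabla u\in Z$ a.e. [10, Chapter 10].

Suppose that $\|f_k-f\|\to0$, that $u_k\in S(f_k)$ converge weakly to $v$, and that $\nabla u_k$ generates a Young measure $\nu_x$. By (F2) and Jensen's inequality,

$$\int f\,d\nu_x=f(\nabla v(x)),\qquad \operatorname{supp}\nu_x\subset F(\nabla v(x))\quad\text{a.e.} \tag{4.1}$$

Put $\vartheta(\xi)=(1+|\xi|^2)^{p/2}$. Let $u_f$ be the unique element of $S(f)$ which minimizes $\int_\Omega\vartheta(\nabla u)$, and let $\Phi(f)$ be this minimum. By strict convexity, on bounded subsets of $L^p(\Omega;\mathbb R^n)$,

$$\int_\Omega\Big[\vartheta(a)+\vartheta(b)-2\vartheta\Big(\frac{a+b}2\Big)\Big]\to0\quad\text{implies}\quad\|a-b\|_{L^1}\to0. \tag{4.2}$$

**Lemma 4.1.** *Let $u\in S(f)$, let $U\Subset\Omega$ be open, and let $\psi$ be Lipschitz on $\overline U$ with gradient a.e. in one cell of $f$. If $\psi<u$ on $\partial U$, then replacing $u$ by $\max\{u,\psi\}$ in $U$ gives an element of $S(f)$. If $\psi>u$ on $\partial U$, the same holds for $\min\{u,\psi\}$. In particular, $x\in N(f)$ if $u$ is differentiable at $x$ and $\nabla u(x)\in O(f)$.*

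*Proof.* Let $\ell\le f$ be the affine function which equals $f$ on the cell, and let $A=U\cap\{\psi>u\}$. Since $\int_A\nabla(\psi-u)=0$,

$$\int_Af(\nabla\psi)=\int_A\ell(\nabla u)\le\int_Af(\nabla u).$$

The second case is symmetric. For the last assertion take $U=B_r(x)$ and $\psi(y)=u(x)+\nabla u(x)\cdot(y-x)+\delta(r/2-|y-x|)$, with $\delta$ small and then $r$ small. □

**Lemma 4.2.** *Let $f\in\mathfrak C$. The difference of two elements of $S(f)$ is Lipschitz and vanishes on $\partial\Omega$. For each component $D$ of $N(f)$ there is a cell $F_D$ such that $\nabla v\in F_D$ a.e. in $D$ for all $v\in S(f)$.*

*Proof.* If $u,v\in S(f)$, then $f$ is affine on $[\nabla u(x),\nabla v(x)]$ for a.e. $x$. Hence $\nabla(u-v)$ is bounded, which gives the first assertion.

Let $\{v_i\}$ be dense in $S(f)$. Put $m=\sum2^{-i}v_i$ and $F_x=F(\nabla m(x))$. Since $m$ is a proper convex combination of $v_i$ and another minimizer, $\nabla v_i(x)\in F_x$ a.e. By density,

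$$\nabla v(x)\in F_x\ \text{ a.e., for each }v\in S(f). \tag{4.3}$$

Let $x_0\in N(f)$. Choose $v\in S(f)$ with $v(x_0)\ne m(x_0)$, say $m(x_0)-v(x_0)=3b>0$. Then $U=\{m-v>b\}\Subset\Omega$. For small $z$, the function $m_z=m(\cdot+z)-2b$ is a local minimizer near $\overline U$. It is less than $v$ on $\partial U$ and greater than $v$ on a fixed ball about $x_0$.

As $\min\{v,m_z\}$ competes with $m_z$, replacing $v$ by $\max\{v,m_z\}$ in $U$ gives an element of $S(f)$. By (4.3), $\nabla m(x+z)\in F_x$, and therefore $F_{x+z}\subset F_x$, for a.e. $x$ in that ball. Fubini's theorem and symmetry show that $F_x$ is a.e. constant near $x_0$. Thus it is a.e. equal to one face $F_D$ on $D$.

If $F_D$ were contained in a hyperplane with normal $e$, then $\partial_e(m-v)=0$ in $D$ for every $v\in S(f)$. Since $m-v=0$ on $\partial D$, this would give $v=m$ in $D$, a contradiction. □

**Lemma 4.3.** *Let $f\in\mathfrak C$ and let $A\subset N(f,\varphi)$ be compact. There are $\delta>0$ and convex bodies $Q_1,\dots,Q_l\subset O(f)$ with the following property. Suppose that $g$ is convex and affine on each $Q_i$, that $\|g-f\|\le\delta$, and that $\|\varphi_1-\varphi\|_{W^{1,p}}\le\delta$. Then $A\subset N(g,\varphi_1)$. Moreover, for each $x\in A$ there are $v\in S(g,\varphi_1)$ and $i$ such that $\nabla v\in\operatorname{int}Q_i$ a.e. near $x$.*

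*Proof.* Let $(x,v)\in A\times S(f,\varphi)$, and let $D$ be the component of $N(f,\varphi)$ containing $x$. Choose $v_1\in S(f,\varphi)$ with, say, $v_1(x)-v(x)=3b>0$. Let $U$ be the component of $\{v_1-v>b\}$ containing $x$. Fix $\xi_0\in\operatorname{int}F_D$ and put

$$\psi(y)=(1-s)v_1(y)+s\,\xi_0\cdot y-2b.$$

For small $s>0$ we have $\psi<v$ on $\partial U$ and $\psi(x)>v(x)$. The gradient of $\psi$ in $U$ lies in the interior of a convex body $Q\subset\operatorname{int}F_D$.

The two strict inequalities persist on a neighborhood of $(x,v)$ in $A\times C(\Omega)$. By (F2), finitely many such neighborhoods cover $A\times S(f,\varphi)$, and they also cover $A\times S(g,\varphi_1)$ if $\delta$ is small. Now apply Lemma 4.1. □

Given a subspace $V$ of dimension $d\ge1$, write $x=x'+x''$ with $x'\in V$ and $x''\in V^\perp$. The symbols $\nabla',\nabla'',B_r',B_r''$ refer to $V$ and $V^\perp$. The sets $x+V$ are called *slices*.

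**Lemma 4.4.** *Let $u$ be a Lipschitz local minimizer for a convex $g$ in the $\rho$-neighborhood of an open set $T$. Let $Q$ be a convex body with support function $\gamma$, and put*

$$u^+(x)=\max_{|z|\le\rho}[u(x+z)-\gamma(z)],\qquad u^-(x)=\min_{|z|\le\rho}[u(x-z)+\gamma(z)].$$

*Assume that for $x\in T$ these extrema are attained with $|z|<\rho$. Assume that $g(\xi)=\tilde g(\xi')$ on $Q$ with $\tilde g$ convex, and that either this identity holds near $Q$ or both functions are $C^1$. Then $\nabla u^\pm\in Q$ a.e. in $T$. On almost every slice of $T$,*

$$\int\tilde g'(\nabla'u^\pm;\mp\nabla'\phi)\,dx'\ge0 \tag{4.4}$$

*for all compactly supported Lipschitz $\phi\ge0$, where $\tilde g'$ is the directional derivative.*

By convexity, (4.4) says that on such a slice $u^+$ minimizes among smaller functions and $u^-$ among larger ones.

*Proof.* For small $y$ we have $u^+(x+y)\ge u^+(x)-\gamma(-y)$, so $\nabla u^+\in Q$ a.e.

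Write $u^+=\sup_kv_k$, where $v_k=u(\cdot+z_k)-\gamma(z_k)$. Given $\phi\ge0$ with compact support in $T$, set $w_0=u^+-\phi$ and $w_k=\max\{w_{k-1},v_k\}$. By the minimality of $v_k$, the energy of $w_k$ on $\operatorname{supp}\phi$ does not exceed that of $w_{k-1}$. By lower semicontinuity, the energy of $u^+$ does not exceed that of $u^+-\phi$.

Replace $\phi$ by $s\phi_1(x')\phi_2(x'')$ and let $s\downarrow0$. Letting $\phi_1$ run over a countable dense family gives (4.4) on almost every slice. The proof for $u^-$ is symmetric. □

**Lemma 4.5.** *Let $v$ be locally Lipschitz in $\Omega$, let $e$ be a unit vector, and let $t\in\mathbb R$. On almost every line parallel to $e$, the map $\nabla v$ is a.e. affine on each interval on which $v$ is affine. It is a.e. constant on each such interval with slope $t$.*

*Proof.* For rational $s_1<s_2$, let $Y$ be the set of $y\in e^\perp$ for which $v(y+se)$ is defined and affine on $[s_1,s_2]$. There $v=a(y)+sb(y)$, where $a,b$ are the locally Lipschitz functions determined by the values at $s_1,s_2$. The gradients of the two sides agree a.e. on $Y\times[s_1,s_2]$, and $\nabla b=0$ a.e. on $\{b=t\}$. □

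## 5. Auxiliary results on slices

In this section $g\in\mathfrak C\cap C^{1,1}_{\rm loc}$ and $Q$ is a convex body. We use the following hypotheses.

**(H1)** $g(\xi)=\tilde g(\xi')$ on $Q$, where $\tilde g$ is smooth with positive definite Hessian near the projection of $Q$ to $V$.

**(H2)** There is a convex $\Lambda\in C^{1,1}_{\rm loc}(\mathbb R^n)$, vanishing on $Q$, such that on each ball, for some $c>0$, the function $g-c\Lambda$ is convex and $\Lambda\ge c\operatorname{dist}^2(\cdot,Q)$.

Extend $\tilde g$ from the projection of $Q$ to a smooth function on $V$ whose Hessian is bounded and uniformly positive. Consider the equation

$$\operatorname{div}'\nabla\tilde g(\nabla'U)=0. \tag{5.1}$$

Let $u=u_g$, and let $\mathcal G$ be the set of Lebesgue points of $\nabla u$ with value in $\operatorname{int}Q$. Since $u$ is locally Lipschitz, it is differentiable at these points.

**Proposition 5.1.** *Let $e\in V$ be a unit vector. For almost every line $l$ parallel to $e$ the following assertions hold:*

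(1) *$\mathcal G\cap l$ is open in $l$, the map $\nabla u$ is continuous on it, and $\operatorname{dist}(\nabla u,\partial Q)\to0$ at each endpoint of a component which lies in $\Omega$;*

(2) *each $x_0\in\mathcal G\cap l$ has a neighborhood in $x_0+V$ on which $u$ is a smooth solution of (5.1), and on which $\nabla u\in Q$ wherever $u$ is differentiable.*

*Proof. Step 1: second order estimates.* Put $\tau=\nabla\Lambda(\nabla u)$ and $\Gamma(\xi)=\operatorname{dist}(\xi,\mathbb R^n\setminus Q)\,(1,\xi)$. We claim that

$$\tau\in W^{1,2}_{\rm loc},\qquad\partial_e\Gamma(\nabla u)\in L^2_{\rm loc}. \tag{5.2}$$

Let $u_s$ be the minimizer for $g+s\vartheta$, and let $\sigma_s=\nabla(g+s\vartheta)(\nabla u_s)$. By (F1), the $u_s$ are locally equi-Lipschitz. Since $\int\vartheta(\nabla u_s)\le\Phi(g)$, we have $\nabla u_s\to\nabla u$ in $L^1$ as $s\to0$, by (4.2).

Let $\Delta$ be a difference quotient and $\zeta$ a cutoff function. Test the equation for $\Delta\sigma_s$ with $\zeta^2\Delta u_s$, and use $|\Delta\sigma_s|^2\le C\,\Delta\sigma_s\cdot\Delta\nabla u_s$. This gives

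$$\int\zeta^2\,\Delta\sigma_s\cdot\Delta\nabla u_s\le C, \tag{5.3}$$

uniformly in $s$ and in the step. Hence $u_s\in W^{2,2}_{\rm loc}$. By (H2), $\nabla\Lambda(\nabla u_s)$ is bounded in $W^{1,2}_{\rm loc}$. By (H1) and Fatou's lemma, the integral of $\zeta^2|\nabla\nabla'u_s|^2$ over $\{\nabla u_s\in\operatorname{int}Q\}$ is bounded. So $\partial_e\Gamma(\nabla u_s)$ is bounded in $L^2_{\rm loc}$, and (5.2) follows.

Cover $\Omega$ by countably many cylinders $I\times B\Subset\Omega$ with axis $e$. In each of them, $y\mapsto\Gamma(\nabla u)(\cdot,y)$ is a Bochner integrable map into $C(\overline I)$. If $y$ is a Lebesgue point of this map, then $\Gamma(\nabla u)$ has a Lebesgue value at every point of $I\times\{y\}$, and this value is continuous along the line. It is nonzero exactly on $\mathcal G$. This proves (1).

Next, $y\mapsto\int_I|D\tau|(s,y)\,ds$ is in $L^2(B)$, so its strong maximal function is finite a.e. Hence, for almost every line and every point $x_0\in\Omega$ on it, there is $\lambda_0>0$ such that

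$$\sup_{0<\rho\le\lambda\le\lambda_0}\lambda\operatorname{av}_{x_0+B'_\lambda+B''_\rho}|D\tau|<\infty. \tag{5.4}$$

We prove (2) for every $x_0\in\mathcal G$ satisfying (5.4).

*Step 2: an induction on scales.* We may assume that $x_0=0$, $u(0)=0$ and $\nabla u(0)=0\in\operatorname{int}Q$. The support function of $Q$ satisfies $\gamma(z)\ge2c_0|z|$ with $c_0>0$. After replacing $u$ by $u(\lambda x)/\lambda$ with $\lambda$ small, $u$ is $L$-Lipschitz in $B_8$, and

$$|u(x)|\le\delta|x|\ \text{ in }B_8,\qquad\operatorname{av}_{B'_4+B''_\rho}|D\tau|\le L\quad(\rho\le4). \tag{5.5}$$

Here $L\ge1$ does not depend on $\lambda$, and $\delta\le c_0$ is as small as we wish.

Differences of solutions of (5.1) solve linear equations with fixed ellipticity constants. By a Harnack chain, there are $c_1>0$ and $\beta\ge1$ such that nonnegative solutions $h$ of these equations in $B_A'$, $1\le A\le3$, satisfy $h\ge c_1r^\beta h(0)$ in $B'_{A-r}$. For small $\rho$ put

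$$r=\rho^\alpha,\qquad t=r^{\beta+1},\qquad\alpha=[(6n+6)(\beta+1)+d]^{-1}.$$

Let $(S_{\rho,A})$ be the following statement: for all $x\in B'_A$ and all $z\in\mathbb R^n$ with $|z|=\rho$,

$$u(x+z)-u(x)\le\gamma(z)-t\rho,\qquad u(x)-u(x-z)\le\gamma(z)-t\rho. \tag{5.6}$$

In Steps 3 and 4 we show that $(S_{\rho,A})$ implies $(S_{t^2\rho,A-3r})$ whenever $2\le A\le3$ and $\rho\le\rho_0$, where $\rho_0$ does not depend on $\delta$.

*Step 3: the two envelopes are close.* Assume $(S_{\rho,A})$. On the $t\rho/(4L)$-neighborhood $T$ of $B_A'$ in $\mathbb R^n$, inequalities (5.6) hold with $t/2$ in place of $t$. Thus Lemma 4.4 applies on $T$.

Let $x'\in B_A'$ and $|x''|<t\rho/(8L)$. Put $B=B_{2\rho}(x)$, $\bar\tau=\operatorname{av}_B\tau$ and $J(x)=\rho\operatorname{av}_B|D\tau|$. The monotonicity of $\nabla\Lambda$ gives $\tau\cdot\nabla u\ge\gamma(\tau)$. Therefore

$$\bar\tau\cdot\nabla u\ge\gamma(\bar\tau)-C|\tau-\bar\tau|.$$

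If $\bar\tau\ne0$, average this inequality over the segments of length $\rho$ and direction $\bar\tau$ which start in $B_{t\rho/(8L)}(x)$. By (5.6) and the Poincaré inequality, $t|\bar\tau|\le Ct^{-n}J(x)$. By (H2), $\operatorname{dist}(\nabla u,Q)\le C|\tau|$. Hence

$$\operatorname{av}_B\operatorname{dist}(\nabla u,Q)\le Ct^{-n-1}J(x).$$

For $|z|\le\rho$ we have $\nabla u\cdot z\le\gamma(z)+\rho\operatorname{dist}(\nabla u,Q)$. Average this over the segments $[y,y+z]$ and $[y-z,y]$ with $y\in B_{t^5\rho}(x)$. Together with the Lipschitz bound, this gives

$$(u^+-u^-)(x)\le C\rho\,[t^5+t^{-6n-1}J(x)].$$

By (5.5), the mean of $J$ over a ball of radius $r$ in a slice is at most $C\rho r^{-d}$. By the choice of $\alpha$, the mean of $u^+-u^-$ over such a ball is at most $Ct^5\rho$. On almost every slice, $u^+-u^-$ is a nonnegative subsolution of a linear uniformly elliptic equation. The local boundedness theorem and continuity give, for small $\rho$,

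$$u^+-u^-\le\sigma:=t^4\rho\qquad\text{if }|x'|\le A-r,\quad|x''|<t\rho/(8L). \tag{5.7}$$

*Step 4: passage to the next scale.* For $|z|\le t^2\rho$, let $U_z$ solve (5.1) in $B'_{A-2r}$ with boundary values $u(\cdot+z)$. By (5.7) and comparison,

$$u^+(\cdot+z)-\sigma\le U_z\le u^-(\cdot+z)+\sigma.$$

This holds for almost all $z$, and hence for all $z$ by continuity. In particular,

$$|U_z-u(\cdot+z)|\le\sigma. \tag{5.8}$$

By (5.7), $u(x+z)-u(x)\le\gamma(z)+\sigma$ on $B'_{A-2r}$. So $h=\gamma(z)+3\sigma-U_z+U_0$ is nonnegative, and $h(0)\ge c_0|z|$ by (5.5). For $|z|=t^2\rho$ and $x\in B'_{A-3r}$, the Harnack inequality gives

$$u(x+z)-u(x)\le\gamma(z)+5\sigma-h(x)\le\gamma(z)-(c_0c_1r^\beta-5t^2)|z|\le\gamma(z)-t|z|.$$

The second inequality in (5.6) follows in the same way from $h=\gamma(z)+3\sigma-U_0+U_{-z}$. Since $t$ increases with $\rho$, this proves $(S_{t^2\rho,A-3r})$.

*Step 5: conclusion.* Take $\rho_0$ so small that the sum of the numbers $3r$ over all successive scales is less than $1$. Then take $\delta$ so small that $(S_{\rho_0,3})$ holds. By (5.8), $u$ is a uniform limit on $B_2'$ of solutions of (5.1), so it is a smooth solution there. Finally, (5.6) holds on $B_2'$ for arbitrarily small $\rho$, which gives $\nabla u\in Q$ at points of differentiability. □

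Thus the Hessian $H(x)$ of the restriction of $u$ to $x+V$ is defined for a.e. $x\in\mathcal G$.

**Corollary 5.2.** *Let $e\in V$ be a unit vector. For a.e. $x\in\mathcal G$ with $H(x)=0$, the map $\nabla'u$ is constant and the map $\nabla u$ is affine on the component of $\mathcal G\cap(x+\mathbb Re)$ containing $x$.*

*Proof.* Almost every such $x$ is a density point of $\{H=0\}$ in its slice. Hence $\nabla'u-\nabla'u(x)$ vanishes to infinite order at $x$ in the slice. By Proposition 5.1, its components solve a linear elliptic equation with smooth coefficients on a connected neighborhood, in the slice, of the whole interval. They vanish there by unique continuation [2]; for $d=1$ this is elementary. Now apply Lemma 4.5. □

## 6. Auxiliary lemmas for periodic integrands

Let $d\ge2$, and let $H_0$ be a symmetric $d\times d$ matrix with $\operatorname{tr}H_0=0$ and $|H_0|=1$.

There is an orthonormal basis in which the diagonal of $H_0$ vanishes: choose a unit null vector of the quadratic form and use induction on its orthogonal complement. Among these bases choose one with the largest number of nonzero entries. Then the graph on $\{1,\dots,d\}$ whose edges are the nonzero entries is connected. Indeed, otherwise there are an edge $km$ and an index $l$ in another component. A small rotation in the plane of $e_k,e_l$ keeps the diagonal zero, keeps all nonzero entries nonzero, and creates the edge $lm$.

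In particular $H_0e_k\ne0$ for all $k$. Choose $z_0\in\mathbb R^d$ and $\pi_k\in(0,1]$ so that the numbers $(H_0z_0)_k/\pi_k$ are rationally independent. Call the components of $\mathbb R\setminus\pi_k([0,1/d]+\mathbb Z)$ *gaps*. Choose $\Psi_k\in C^{1,1}(\mathbb R)$ such that $\Psi_k''=d/(d-1)$ on the gaps, $\Psi_k''=0$ elsewhere, and $\Psi_k(s)-s^2/2$ is $\pi_k$-periodic with values in $[1,2]$. Put

$$\Psi(\xi)=\sum_k\Psi_k(\xi_k),\qquad\chi_k(s)=\Psi_k'(s)-s,\qquad v_{H,q}(x)=\tfrac12Hx\cdot x+q\cdot x.$$

Then $|\chi_k|\le1$ and $1\le\Psi(\xi)-|\xi|^2/2\le2d$. The cells of $\Psi$ are boxes. Translating $\Psi$ by a period changes it by an affine function.

A *crossing* of a continuous function $v$ is a Lipschitz function $\psi$ on a closed ball, with gradient in one cell of $\Psi$, such that $\psi-v$ is positive at the center and negative on the boundary, or conversely. A crossing of $v$ is also a crossing of every function uniformly close to $v$ on that ball.

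**Lemma 6.1.** *There is $\eta>0$ with the following property. Let $H$ be symmetric, $\operatorname{tr}H=0$, $|H-H_0|\le\eta$, and $q\in\mathbb R^d$. Then every local minimizer $v$ for $\Psi$ in $\mathbb R^d$ with*

$$\sup_{R\ge1}R^{-1}\operatorname{av}_{B_R}|v-v_{H,q}|<\infty$$

*has a crossing.*

*Proof.* The Laplacian of $w=v-v_{H,q}$ is the divergence of a field bounded by $\sqrt d$. By interior estimates, the functions $w(Rx)/R$ are bounded in $W^{1,2d}_{\rm loc}$. As $R\to\infty$, a subsequence converges locally uniformly to a function which is differentiable a.e. Hence, after changing $q$ and adding a constant to $v$, we have $|w|\le\eta\rho$ on a ball of arbitrarily large radius $\rho$. On the concentric ball of radius $\rho/2$, the mean of $|\nabla w|$ is at most $C$.

Let $l_k(x)=(Hx+q)_k$. Since $\operatorname{tr}H=0$,

$$\operatorname{div}\nabla\Psi(\nabla v_{H,q})=\operatorname{div}b,\qquad b=\sum_kH_{kk}\,\chi_k(l_k)\frac{He_k}{|He_k|^2},\qquad|b|\le C\eta.$$

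Subtract this from the equation for $v$, and test with $w$ times a cutoff function. It follows that

$$D=(\nabla\Psi(\nabla v)-\nabla\Psi(\nabla v_{H,q}))\cdot\nabla w\ge0$$

has mean at most $C\eta$ on the ball of radius $\rho/4$. So there is a ball of radius $\eta^{-1/(2d)}$ on which $\int D\le C\eta^{1/2}$. Here $C$ depends only on $H_0$. Also $|\nabla w|^2\le2D+C$.

Suppose that the lemma fails for a sequence $\eta\to0$. Move the centers of these balls to the origin. Subtract from $v$ affine functions whose slopes are periods, so that $q$ stays bounded and $w(0)=0$. By (F2), a subsequence converges locally uniformly to a function $v=v_{H_0,q}+w$. It suffices to find a crossing of this limit.

Along the sequence,

$$0\le\Psi(\nabla v)-\Psi(\nabla v_{H,q})-\nabla\Psi(\nabla v_{H,q})\cdot\nabla w\le D.$$

By lower semicontinuity, the middle expression vanishes a.e. for the limit. So $\Psi_k$ is affine between $l_k$ and $l_k+\partial_kw$. Thus $|\partial_kw|\le1$, and $\partial_kw=0$ on the open set $T_k$ where $l_k$ lies in a gap. Since the diagonal of $H_0$ vanishes, $T_k$ is a union of whole lines parallel to $e_k$.

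We show that $w$ is locally constant on $T=\bigcup T_k$, by downward induction on the size of $I(x)=\{k:x\in T_k\}$. This is clear if $I(x)$ contains all indices. Otherwise choose an edge $kl$ with $k\in I(x)$ and $l\notin I(x)$. Along $x+\mathbb Re_k$, at most $d-1$ of the functions $l_i$ vary, and each of them lies outside the gaps with frequency $1/d$. So this line contains a point $y$ with $I(y)\supset I(x)\cup\{l\}$. Then $w$ is constant near $y$, and hence near $x$.

The set $T$ is connected, because the slabs forming $T_k$ meet those forming $T_l$ whenever $kl$ is an edge. So we may assume that $w=0$ on $T$. In particular $w$ is bounded.

Suppose that $\sup w>0$, and let $x_*$ maximize $w-s|x|^2$. As $s\to0$, the distance from $x_*$ to $T$ stays bounded below and $s|x_*|\to0$. For small $s$, therefore, $v$ is touched from above at $x_*$ by a quadratic polynomial whose slope $\xi_*$ at $x_*$ lies in $O(\Psi)$. If $w\equiv0$, such a point exists on the line $\mathbb Rz_0$ by Kronecker's theorem. In both cases

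$$\psi(x)=v(x_*)+\xi_*\cdot(x-x_*)+\delta(|x-x_*|-r/2)$$

is a crossing on $\overline B_r(x_*)$, for $\delta$ small and then $r$ small. The remaining case, in which $\inf w<0$, is symmetric. □

By compactness, finitely many of the sets $\mathcal H=\{H:\operatorname{tr}H=0,\ |H-H_0|\le\eta\}$ cover all symmetric matrices of trace zero and norm one. For each $d$ we fix such a finite family of pairs $(\Psi,\mathcal H)$, and call them *models*.

**Lemma 6.2.** *Let $M\ge1$. For all sufficiently large $R$ the following holds. Let $(\Psi,\mathcal H)$ be a model, $H\in\mathcal H$ and $q\in\mathbb R^d$. Let $g$ be convex on $\mathbb R^d$, with $g=\Psi$ on $B_R(q)$ and*

$$M^{-1}|\xi-q|^2-M\le g(\xi)-\ell(\xi)\le M|\xi-q|^2+M$$

*for some affine $\ell$. Let $v$ be a local minimizer for $g$ in $B_R$ such that*

$$\operatorname{av}_{B_s}|v-v_{H,q}|\le Ms,\qquad1\le s\le R.$$

*Then $v$ has a crossing $\psi$ on a ball in $B_R$, with cell contained in $B_R(q)$, such that $|\psi-v|\ge1/R$ on the boundary of this ball and on the concentric ball of radius $1/R$.*

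*Proof.* Otherwise take counterexamples with $R\to\infty$ and a fixed model. By periodicity we may assume that $q$ is bounded. By (F2), a subsequence converges locally uniformly to a function to which Lemma 6.1 applies. A crossing of the limit has the required properties for all large $R$, a contradiction. □

## 7. Proof of Theorem 3.1

In this section $c_n$ and $C_n$ denote small and large constants which depend only on $n$. Put

$$\mu_0=\frac{\mu}{20(n+1)},\qquad\mu_1=c_n\mu_0,\qquad M_0=\frac{C_n\operatorname{mes}\Omega}{\mu_1},\qquad M=C_n(\sqrt{M_0}+1).$$

Take $R\ge10n$ as in Lemma 6.2 for all $2\le d\le n$, and put

$$\theta=\min\{\mu_0,\ c_n\mu_1R^{-2n}\}.$$

The dimensional constants in these formulas are determined in Steps 5 and 6.

### Step 1. A class of admissible perturbations

Choose $R_0$ so that (2.1) holds near $\{|\xi|\ge R_0-1\}$, and so that

$$\operatorname{mes}\{|\nabla u|\ge R_0\}\le\mu/2\quad\text{whenever }u\in S(g)\text{ and }\|g-f\|\le2. \tag{7.1}$$

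Let $X$ be a finite, sufficiently dense subset of $\operatorname{Ext}f\cap\overline B_{R_0+4}$. Include enough extreme points of each cell $F$ meeting $\Xi$ to have $\Xi\cap F\subset\operatorname{int}\operatorname{conv}(X\cap F)$. Let $P_0$ be the maximum of those affine pieces of the convex envelope of $f|_X$ which are active on $\overline B_{R_0+3}$, and put $P=\max\{P_0,f\}$.

As $X$ becomes dense, these pieces approach supporting functions of $f$. So $\|P-f\|$ is as small as we wish. We have $P=P_0$ on $\overline B_{R_0+3}$, and $P=f$ outside some larger ball $B_{R_1}$. Also $\Xi\subset O(P)$, and the vertices of $P$ in $B_{R_0+3}$ belong to $X$.

Since $f$ is uniformly convex on $\overline B_{R_0+1}\setminus B_{R_0}$, we may assume that every face of $P$ meeting $\overline B_{R_0}$ lies in $B_{R_0+1}$. For each face $K\subset B_{R_0+1}$ fix an affine function $\ell_K\le P_0$ with $\{P_0=\ell_K\}=K$.

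For $0<\epsilon\le1$, let $\mathfrak F_\epsilon$ be the set of convex $g$ which, for some $\epsilon'\in(0,\epsilon)$, have the following properties:

(a) $\|g-P\|\le\epsilon'$, and $g=P$ outside $B_{R_1+\epsilon'}$;

(b) if $|\xi|\le R_0+3-\epsilon'$ and a directional derivative $\partial_eP_0$ equals a constant $t$ near $\overline B_{\epsilon'}(\xi)$, then $\partial_eg=t$ near $\xi$.

Near every point which is not a vertex, $\partial_eP_0$ is constant for some $e\ne0$. By compactness, all $g\in\mathfrak F_\epsilon$ satisfy (3.1) if $\epsilon$ is small. It remains to obtain a contradiction from the assumption that, for some $\epsilon_*>0$,

$$\operatorname{mes}(N(g)\cap E)<\theta\quad\text{for all }g\in\mathfrak F_{\epsilon_*}. \tag{7.2}$$

We need two operations on $\mathfrak F_\epsilon$.

*Smoothing.* Let $\varrho_s$ be a standard mollifier which is positive exactly on $B_s$. Let $g\in\mathfrak F_\epsilon$, and let $\Theta\in C^{1,1}_{\rm loc}$ be convex and satisfy (b) with the same $\epsilon'$. Take $\zeta\in C_c^\infty(B_{R_1+\epsilon})$ equal to $1$ near $\overline B_{R_1+\epsilon'}$, and put

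$$g^s=g+\zeta\,[(1-s)\,g*\varrho_s+s\Theta-g]. \tag{7.3}$$

Where $\zeta$ varies, $g$ is $C^2$ and uniformly convex. Hence $g^s\in\mathfrak F_\epsilon\cap C^{1,1}_{\rm loc}$ for small $s$, and $\|g^s-g\|\to0$.

*Taking maxima.* Property (b), with $\epsilon'>\epsilon/2$, is preserved when we take the maximum of $g$ with a bounded family of affine functions $\ell$ of the following kind: for some face $K$, the difference $\ell-\ell_K$ is constant on $K$, and $\{\ell\ge g\}$ lies within distance $\epsilon/2$ of $K$. Indeed, if $\operatorname{dist}(\xi,K)\le\epsilon/2$, then the hypothesis of (b) forces $e$ to be parallel to $K$ and $t=\partial_e\ell_K=\partial_e\ell$.

### Step 2. An extremal sequence and the choice of constants

Let $\Sigma(\epsilon)=\sup\{\Phi(g):g\in\mathfrak F_\epsilon\}$. It is finite and decreases to a limit $\Sigma_0$ as $\epsilon\downarrow0$. Choose $g_j\in\mathfrak F_{1/j}$ with $\Phi(g_j)\to\Sigma_0$, and put $u_j=u_{g_j}$.

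Along a subsequence, the images under $\nabla u_j$ of Lebesgue measure on $E$ converge weakly to a measure $m$. By (7.1), there are finitely many faces $K\subset B_{R_0+1}$ of the same dimension $n-d$, and compact sets $X_K$ in their relative interiors, with

$$m\Big(\bigcup X_K\Big)>8\mu_0.$$

If $d=0$, then for large $j$ the set $O(g_j)$ contains a fixed neighborhood of $\bigcup X_K$, and Lemma 4.1 contradicts (7.2). So $d\ge1$.

From now on $K$ denotes one of these faces, and $V$ is the orthogonal complement of its direction space. When working near $K$ we subtract affine functions from the integrands and from the minimizers, so that $K\subset V^\perp$ and $\ell_K=0$. A function is *cylindrical* on a set if it has the form $\tilde g(\xi')$ there.

Fix $c_*>0$ such that $X_K+\overline B''_{9c_*}$ lies in the relative interior of $K$. By (F1), there is $L\ge c_*$ such that, before these normalizations, $|\nabla v|\le L$ on $E$ for all $v\in S(g)$ and $g\in\mathfrak F_1$. Put $L_1=2L/c_*$.

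Choose a small $\kappa>0$ depending on $n,R,L_1$. Then choose a small $\omega>0$ depending on all the preceding constants. Their required size will appear in Steps 3, 4 and 6.

We claim that there is $\epsilon\in(0,\epsilon_*)$ such that, for each large $j$,

$$\|\nabla u_g-\nabla u_j\|_{L^1(\Omega)}\le\omega\quad\text{for all }g\in\mathfrak F_\epsilon\text{ sufficiently close to }g_j. \tag{7.4}$$

Indeed, as $g\to g_j$, the weak limit points of $(u_g+u_j)/2$ lie in $S(g_j)$. So the upper limit of the integral in (4.2), with $a=\nabla u_g$ and $b=\nabla u_j$, is at most $2\Sigma(\epsilon)-2\Phi(g_j)$. This is small when $\epsilon$ is small and $j$ is large. Fix such an $\epsilon$.

We next construct the function needed in (H2). Let $K'$ run over the proper faces of the chosen faces. Choose $\beta>0$ so small that the sets $\{P_0\le\ell_{K}+\beta\}$ and $\{P_0\le\ell_{K'}+\beta\}$ lie within $\epsilon/2$ of $K$ and $K'$, respectively. Require also that $\ell_K>\ell_{K'}+\beta$ on $X_K+\overline B''_{9c_*}$. The set

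$$K^\beta=\{\xi\in K:\ \ell_K(\xi)\ge\ell_{K'}(\xi)+\beta\text{ for all }K'\}$$

is a compact convex subset of the relative interior of $K$. Choose a relatively open convex set $O_K\supset K^\beta$ with closure in the relative interior of $K$.

Let $L_0$ be a Lipschitz constant for all $P_0-\ell_K$. Choose $\epsilon_1\in(0,\epsilon/4)$ so small that the following two conditions hold.

- On the $3\epsilon_1$-neighborhood of $O_K$, the function $P_0-\ell_K$ is a positively homogeneous function of $\xi'$, positive for $\xi'\ne0$.
- The set $\widehat K=\{P-\ell_K<(L_0+3)\epsilon_1\}$ lies within $\epsilon/2$ of $K$, and it misses these neighborhoods for the other chosen faces.

Put $Z_K=O_K+B'_{\epsilon_1}$. These sets are disjoint. The function $\Theta_1=P_0*\varrho_{\epsilon_1}$ satisfies (b). It is cylindrical on $Z_K$, with positive definite Hessian in $\xi'$.

For small $\alpha\in(0,\beta)$, consider the maximum of $P_0$ and all the functions $\ell_K+\alpha$ and $\ell_{K'}+\beta$. It satisfies (b). Its cell corresponding to $\ell_K+\alpha$ contains $X_K+\overline B''_{9c_*}$ in its interior, and it lies in any given neighborhood of $K^\beta$ if $\alpha$ is small.

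Let $\Lambda$ be the Moreau envelope of this maximum, with a small parameter. Then $\Lambda$ is convex, has Lipschitz gradient, and satisfies (b). Its cells $Q_K$ are small translates of the cells just described. On bounded sets, $\Lambda$ exceeds its affine part on $Q_K$ by at least a multiple of $\operatorname{dist}^2(\cdot,Q_K)$. For some $\epsilon_2>0$,

$$X_K+\overline B''_{9c_*}+\overline B'_{2\epsilon_2}\subset\operatorname{int}Q_K,\qquad Q_K\subset O_K+B'_{\epsilon_1/4}. \tag{7.5}$$

Put $Y_K=X_K+\overline B''_{c_*}+\overline B'_{\epsilon_2}$ and $Y=\bigcup Y_K$.

### Step 3. A neighborhood in which the gradients are controlled

We claim that, for large $j$, there is an open neighborhood $\mathcal U$ of $g_j$ in $\mathfrak F_\epsilon$ whose elements satisfy (7.4), $\|g-P\|<\epsilon_1$, and

$$\operatorname{mes}\{x\in E:\nabla u_g(x)\in Y\}\ge5\mu_0. \tag{7.6}$$

Let $\delta\in(0,c_*/2)$ be small. Let $E_j$ be the set of $x\in E\setminus N(g_j)$ at which $\nabla u_j$ is within $\delta$ of some $X_K$. By (7.2), $\operatorname{mes}E_j>7\mu_0$ for large $j$.

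Let $g\to g_j$ along a sequence for which $u_g$ converges weakly to $v\in S(g_j)$, with Young measure $\nu_x$. Then $\nabla v=\nabla u_j$ a.e. on $E_j$. By (4.1), for a.e. $x\in E_j$ and the corresponding $K$,

$$\int(P-\ell_K)\,d\nu_x\le L_0\delta+2/j.$$

The integrand is nonnegative, and it is bounded below by a positive constant where $|\xi'|\ge\epsilon_2$. If $\delta$ is small and $j$ is large, it follows that eventually $|\nabla'u_g|\le\epsilon_2$ on $E_j$ outside a set of measure $\mu_0$. By (7.4), $|\nabla u_g-\nabla u_j|\le c_*/2$ outside a set of measure $2\omega/c_*\le\mu_0$. This proves (7.6).

Fix such $j>2/\epsilon_1$ and $\mathcal U$. By (b), $g_j$ is cylindrical near each $\overline Z_K$. We will use the following property twice.

**(P)** Let $g\in\mathcal U$. For each $K$, suppose that $g$ is cylindrical, smooth, and strictly convex in $\xi'$ near a compact subset of $Z_K$. Take any tangent affine functions of $g$ at points of these compact sets, and raise them by constants in $[0,\delta]$. If $\delta$ is small, their maximum with $g$ belongs to $\mathcal U$, and the functions attached to $K$ change $g$ only in $\widehat K$.

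Indeed, the tangent function at $\xi_0$ touches $g$ only where $\xi'=\xi_0'$. At the points of contact, $P-\ell_K\le g(\xi_0)+\epsilon_1\le(L_0+2)\epsilon_1$. By compactness, for small $\delta$ the raised functions reach $g$ only in $\widehat K$. The rule for maxima in Step 1 now applies.

### Step 4. An integrand for which the Hessian on slices does not vanish

Smooth $g_j$ by (7.3) with $\Theta=\Theta_1$. Apply (P) to the result, using tangent functions at a fine finite net of values $\xi'\in\overline B'_{\epsilon_1/2}$, raised by constants in $(\delta/2,\delta)$. We obtain $g_0\in\mathcal U$ which is cylindrical on $Z_K$ and polyhedral on $O_K+B'_{\epsilon_1/2}$.

On the latter set, $g_0$ is locally affine outside finitely many hyperplanes $\{e\cdot\xi=t\}$ with $e\in V$ and $|e|=1$. We call them *walls*.

For $x\in\Omega$, let $a_e(x)$ be the mean of $\partial_e\varphi$ over the component of $\Omega\cap(x+\mathbb Re)$ containing $x$. Only countably many level sets of $a_e$ have positive measure. So we can choose the raising constants such that

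$$\operatorname{mes}\{a_e=t\}=0\quad\text{for every wall}. \tag{7.7}$$

Let $g^s$ be the smoothing of $g_0$ with $\Theta=(\Theta_1+\Lambda)/2$. For small $s$ it belongs to $\mathcal U$ and satisfies (H1) and (H2) with $Q=Q_K$, after the affine part of $\Lambda$ is subtracted. Put $u^s=u_{g^s}$. Along a sequence $s\to0$, the functions $u^s$ converge to some $v\in S(g_0)$ and their gradients generate a Young measure $\nu_x$. By (7.4),

$$\|\nabla u^s-\nabla v\|_{L^1(\Omega)}\le2\omega. \tag{7.8}$$

If $\nu_x(O(g_0))>0$, then $\nabla v(x)\in O(g_0)$ by (4.1). By Lemma 4.1 and (7.2), this happens on a subset of $E$ of measure less than $\mu_0$. Hence there are $\delta_s\to0$ with the following property: the set of $x\in E$ at which $\nabla u^s$ lies in some $Y_K$, at distance at least $\delta_s$ from its walls, has measure at most $\mu_0$.

To each pair $(K,\xi')$ within $\delta_s$ of a wall, assign one such wall. For a wall $\{e\cdot\xi=t\}$, consider the components $I$ of $\mathcal G\cap l$, for $u^s$ and lines $l$ parallel to $e$, with these properties:

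- $\nabla'u^s$ is constant on $I$, and its value is assigned to this wall;
- $\nabla u^s$ is affine on $I$ and takes a value in $Y_K$.

The unions of these intervals are disjoint for different walls. By Corollary 5.2, they cover almost all points at which $\nabla u^s\in Y$ is within $\delta_s$ of a wall and $H=0$. We show that they cover a set of measure at most $\mu_0$ when $s$ is small.

If both endpoints of $I$ lie on $\partial\Omega$, then $|a_e-t|\le\delta_s$ on $I$. By (7.7), the measure covered by such intervals tends to zero.

Let $S_s$ be the union of the remaining intervals. By Proposition 5.1(1) and (7.5), the affine map $\nabla u^s$ varies by at least $c_*$ on each of them. Therefore

$$\frac{c_*}4\le\operatorname{av}_I|\nabla u^s-\nabla v|+\operatorname{av}_I|\nabla v-\operatorname{av}_I\nabla v|. \tag{7.9}$$

Fix a wall. For $x$ in one of its intervals let $o_s(x)$ be the last term in (7.9), and put $o_s=0$ elsewhere. Then $o_s\to0$ a.e. To see this, pass to a subsequence along which the intervals through $x$ converge. If they shrink to $x$, use Lebesgue's theorem on the line. Otherwise $v$ is affine with slope $t$ on the limit interval, and $\nabla v$ is a.e. constant there by Lemma 4.5.

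The functions $o_s$ are dominated by twice the maximal function of $|\nabla v|$ in the direction $e$, which is in $L^p$. So their integrals tend to zero. Integrating (7.9) and using (7.8), we get

$$\limsup_{s\to0}\operatorname{mes}S_s\le8\omega/c_*<\mu_0.$$

Fix a small $s$, and write $g=g^s$ and $u=u^s$. In view of (7.6),

$$\operatorname{mes}\{x\in E:\ \nabla u(x)\in Y,\ H(x)\ne0\}\ge3\mu_0. \tag{7.10}$$

Put $A(\xi')=(D^2\tilde g(\xi'))^{1/2}$. By (5.1), the matrix $\widehat H(x)=AH(x)A^T$, with $A=A(\nabla'u(x))$, has trace zero. For $d=1$ this contradicts (7.10). So we may assume that $d\ge2$.

### Step 5. Insertion of small cells

Choose a compact subset $E_1$ of the set in (7.10), with $\operatorname{mes}E_1\ge2\mu_0$, on which $\nabla u$ is continuous. We may assume that for some $r_0>0$ and all $x\in E_1$, assertion (2) of Proposition 5.1 holds on $x+B'_{r_0}$, with a uniform $C^3$ bound, and $|H(x)|\ge r_0$.

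*Local coordinates.* Let $x_0\in E_1$. Subtract from all minimizers the linear function with slope $\nabla u(x_0)$. Make a linear change of variables in $V$, measure $\xi''$ in units of $c_*$, and divide the integrand by a constant $b_0^2$. By (7.5), this can be done so that $\overline B_4\subset\operatorname{int}Q_K$ and

$$\tfrac12I\le D^2\tilde g\le2I\ \text{ on }B'_4,\qquad|\nabla''v|\le L_1\ \text{ on }E \tag{7.11}$$

for all minimizers $v$ under consideration. A further dilation of $x$ and $u$, which does not change gradients, maps a small ellipsoid $\mathcal E\subset E$ centered at $x_0$ onto $B_4$. These ellipsoids have bounded eccentricity.

By Vitali's theorem at density points of $E_1$, we can choose finitely many disjoint ellipsoids $\mathcal E$, of total measure at least $\mu_0$, such that in their coordinates

$$|\nabla u|\le\omega\ \text{ on }\mathcal E\cap E_1,\qquad\int_{\mathcal E\setminus E_1}|\nabla v|^{2n}\le\omega\operatorname{mes}\mathcal E \tag{7.12}$$

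for all these minimizers $v$, and such that $E_1$ fills at least half of $B_1$. Measures are always taken in the original variables. Let $E_2$ be the union of the parts of $E_1$ in the balls $B_1$. Then $\operatorname{mes}E_2\ge4^{-n}\mu_0/2$.

*The perturbation.* Put $\lambda=2R$ and let $h>0$ be small. For each $K$, consider the values $\nabla'u(x)$ with $x\in E_2$ and $\nabla u(x)\in Y_K$. Take a maximal $\lambda h/4$-separated subset of them for the Riemannian metric $D^2\tilde g$. For small $h$ it splits into at most $C_n$ classes, in each of which the ellipsoids

$$\{\xi':|A(z)(\xi'-z)|\le2\lambda h\},\qquad z\text{ in the class},$$

are disjoint. By the pigeonhole principle, we can select one class $\{z_i\}$ and a model $(\Psi^i,\mathcal H^i)$ for each $i$ with the following property. The set $E_3$ of $x\in E_2$ such that, for some $K$ and $i$,

$$\nabla u(x)\in Y_K,\qquad|A(z_i)(\nabla'u(x)-z_i)|\le Rh,\qquad\widehat H(x)/|\widehat H(x)|\in\mathcal H^i \tag{7.13}$$

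has measure at least $\mu_1=c_n\mu_0$.

Let $g_h$ be the maximum of $g$ and all the affine functions

$$\tilde g(z_i)+\nabla\tilde g(z_i)\cdot(\xi'-z_i)+h^2\,T\big(A(z_i)(\xi'-z_i)/h\big), \tag{7.14}$$

where $T$ is tangent to $\Psi^i$ at a point of $\overline B_\lambda$.

In the variable $\zeta=A(z_i)(\xi'-z_i)/h$, the function $\tilde g$ minus its tangent at $z_i$, divided by $h^2$, tends to $|\zeta|^2/2$ uniformly on $\overline B_{2\lambda}$. Each $T$ has a slope $\sigma$ with $|\sigma|\le\lambda+\sqrt d$, and

$$T(\zeta)\le\tfrac12|\zeta|^2+2d-\tfrac12|\zeta-\sigma|^2.$$

So, for small $h$, each function (7.14) is a tangent function of $\tilde g$ raised by at most $3dh^2$, and it lies below $\tilde g$ where $|\zeta|\ge2\lambda$. By (P),

$$g_h\in\mathcal U,\qquad g\le g_h\le g+3dh^2. \tag{7.15}$$

On $Q_K$ we have $g_h=\tilde g_h(\xi')$. Since $\Psi^i\ge|\zeta|^2/2+1$, the rescaled $\tilde g_h$ equals $\Psi^i$ for $|\zeta|\le\lambda$.

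These formulas keep their form in the local coordinates. There $h$ is replaced by $h/b_0$, and $A$ by a matrix with $A^TA=D^2\tilde g$. We keep the same letters.

*Energy estimates.* Put $u_h=u_{g_h}$ and

$$b_h=h^{-2}\,[g(\nabla u_h)-g(\nabla u)-\nabla g(\nabla u)\cdot\nabla(u_h-u)]\ge0.$$

By the Euler equation for $u$, the minimality of $u_h$, and (7.15),

$$\int_\Omega b_h\le3d\operatorname{mes}\Omega. \tag{7.16}$$

In local coordinates, consider a point of $\mathcal E$ where $\nabla u\in Q_K$ and $|\nabla'u|\le1$. The tangent function of $g$ at $\nabla u$ is also tangent at $(\nabla'u,0)$. Put $Z=\nabla u_h-(\nabla'u,0)$ and $s=\min\{1/L_1,1/|Z'|\}$. Convexity and (7.11), applied at $(\nabla'u,0)+sZ$, give $h^2b_h\ge s|Z'|^2/4$. If $|\nabla u_h|\le1$, we may take $s=1$. Hence

$$|\nabla'(u_h-u)|\le2h\sqrt{L_1b_h}+4h^2b_h,\qquad|\nabla'(u_h-u)|\le2h\sqrt{b_h}\ \text{ if }|\nabla u_h|\le1. \tag{7.17}$$

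In particular, $\nabla'u_h\to\nabla'u$ in measure on $\mathcal E\cap E_1$. Combining this with (7.4), (7.11) and (7.12), we obtain

$$\limsup_{h\to0}\sum_{\mathcal E}\int_{\mathcal E}|\nabla u_h|^{2n}\le C_n\big(\operatorname{mes}\Omega+L_1^{2n}/c_*\big)\,\omega. \tag{7.18}$$

### Step 6. The small cells produce nonuniqueness

We work in local coordinates. Let $\Gamma$ be the set of $y\in B_2$ such that

$$|u_h(y+z)-u_h(y)|\le|z|/10\quad\text{for all }|z|\le2.$$

By Morrey's inequality and the maximal inequality, the total measure of the sets $B_2\setminus\Gamma$ is at most $C_n$ times the sum in (7.18).

For $x\in E_3$ put $D_r=x+B_r'$. Call $x$ *good* if $x\in\Gamma$ and, for all $r\le1$,

$$\operatorname{av}_{D_r}b_h\le M_0,\qquad\operatorname{av}_{D_r}1_{B_2\setminus\Gamma}\le\kappa. \tag{7.19}$$

Apply the weak type maximal inequality on slices, using (7.16) and (7.18). By the choice of $M_0$ and $\omega$, the good points have measure at least $\mu_1/2$ for small $h$.

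Let $u^\pm$ be the envelopes of $u_h$ from Lemma 4.4, with $Q=\overline B_1$ and $\rho=1$. If $x$ is good, the oscillation of $u_h$ on $B_2(x)$ is at most $2/5$. So the lemma applies on the union of the balls $B_1(x)$ over good $x$. Discarding a null set of slices, we may assume that (4.4) holds on the slice through each good point, and that $u$ and $u_h$ are differentiable a.e. on it. Fix a good $x$.

*The two envelopes are close.* The function $w=u^+-u^-$ vanishes on $\Gamma$, and $0\le w\le1$ on $D_1$. By (7.11) and (7.15), the subgradients of $\tilde g_h$ on $\overline B_1'$ differ from $\nabla\tilde g$ by at most $C_nh$. Thus (4.4) gives, on $D_1$,

$$\int a\nabla'w\cdot\nabla'\phi\le C_nh\int|\nabla'\phi|\qquad(\phi\ge0),$$

where $a$ is a measurable matrix with $I/2\le a\le2I$. De Giorgi's local boundedness theorem yields

$$w(y)\le C_n\big(\operatorname{av}_{y+B_s'}w^2\big)^{1/2}+C_nhs$$

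whenever $y+B_s'\subset D_1$. Take $y\in D_{r/2}$ and $s=\kappa^{1/(2d)}r$. By (7.19),

$$\sup_{D_{r/2}}w\le C_n\kappa^{1/4}\sup_{D_r}w+C_n\kappa^{1/(2d)}hr.$$

For $\kappa$ small the first coefficient is at most $1/8$. Iteration gives

$$\sup_{D_r}w\le C_nr^3+C_n\kappa^{1/(2d)}hr,\qquad r\le1. \tag{7.20}$$

*The function $u_h$ is close to $u$.* For small $r$, estimate (7.17) applies a.e. on $D_r$, by Proposition 5.1(2). Use its second part on $\Gamma$ and its first part outside $\Gamma$. By (7.19), with $\kappa\le1/L_1$ and $h$ small,

$$\operatorname{av}_{D_r}|\nabla'(u_h-u)|\le5h\sqrt{M_0}.$$

Summing the Poincaré inequality over dyadic radii, we obtain

$$\operatorname{av}_{D_r}|(u_h-u)-(u_h-u)(x)|\le C_n\sqrt{M_0}\,hr. \tag{7.21}$$

*Rescaling.* Take $i$ as in (7.13). Put $A=A(z_i)$ and $r_h=h/|\widehat H(x)|$. Then $r_h$ is comparable to $h$, uniformly in $x$. To a function $U$ on the slice associate

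$$\widehat U(y)=\frac{U(x+r_hA^Ty)-u_h(x)-z_i\cdot r_hA^Ty}{h\,r_h},\qquad y\in B_R\subset\mathbb R^d.$$

By (7.20) and the choice of $\kappa$, for small $h$,

$$\sigma_h:=\sup_{B_R}(\widehat{u^+}-\widehat{u^-})<1/R. \tag{7.22}$$

Extend $\tilde g_h$ from $\overline B_2'$ to $V$ by taking the supremum of its supporting functions at points of $\overline B_2'$ and adding $(|\xi'|-2)_+^2$. Rescale this extension as in Step 5. By (7.11), (7.13) and (7.15), the result satisfies the assumptions on the integrand in Lemma 6.2, with $q=A(\nabla'u(x)-z_i)/h$.

Take a minimizer for this integrand in $B_R$ with boundary values $\widehat{u^+}$. By (4.4), we may replace it by its maximum with $\widehat{u^+}$, and then by the minimum of the result with $\widehat{u^-}+\sigma_h$. This gives a minimizer $v$ with

$$\widehat{u^-}\le\widehat{u_h}\le\widehat{u^+}\le v\le\widehat{u^-}+\sigma_h. \tag{7.23}$$

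Put $H=\widehat H(x)/|\widehat H(x)|$. By (7.21), (7.23) and Taylor's formula for $u$ on the slice,

$$\operatorname{av}_{B_s}|v-v_{H,q}|\le Ms,\qquad1\le s\le R.$$

So Lemma 6.2 provides a crossing of $v$. Suppose that it lies above $v$ at the center; the other case is symmetric.

*Extension of the crossing off the slice.* Undo the rescaling, using (7.22) and (7.23). We obtain an ellipsoid $D\subset D_{2Rr_h}$ and a function $\psi$ on $\overline D$ with the following properties. Its gradient lies in a cell of $\tilde g_h$ contained in $B_1'$. We have $\psi<u^-$ on $\partial D$, and $\psi>u_h$ on a ball of radius $r_h/(2R)$ in the slice. For small $h$ we also have $\psi<u^-+1$ on $D$.

On the cylinder $D+B_1''$ consider the function

$$y+z\mapsto\psi(y)-2|z|,\qquad y\in D,\quad z\in B_1''.$$

Its gradient lies in one cell of $g_h$. Since $u_h(y+z)\ge u^-(y)-|z|$, it is less than $u_h$ on the boundary of the cylinder. By Lemma 4.1, $N(g_h)$ contains a ball of radius $r_h/(2R)$ in $D_{2Rr_h}$.

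Thus, at almost every good point, the maximal function on slices of the indicator of $N(g_h)\cap\mathcal E$ is at least $(4R^2)^{-d}$. The weak type inequality gives

$$\mu_1/2\le C_nR^{2n}\operatorname{mes}(N(g_h)\cap E).$$

By the choice of $\theta$, this contradicts (7.2). Theorem 3.1 is proved. □

## 8. Proofs of Theorem 2.1 and Proposition 2.2

**Lemma 8.1.** *Let $f,G,\Xi,\Omega,\varphi$ be as in Theorem 3.1, and let $\mu>0$. There are $g\in\mathfrak C$, arbitrarily close to $f$, which satisfy (3.1) and $\operatorname{mes}(\Omega\setminus N(g,\varphi))\le2\mu$.*

*Proof.* Suppose that $\operatorname{mes}(\Omega\setminus N(f))>2\mu$. Choose a compact $A\subset N(f)$ with $\operatorname{mes}(N(f)\setminus A)<\theta/2$, and an open $E\Subset\Omega\setminus A$ with $\operatorname{mes}E\ge\mu$. Add to $\Xi$ the convex bodies given by Lemma 4.3, and apply Theorem 3.1 with $\|g-f\|\le\delta$. Then $N(g)\supset A$, and so

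$$\operatorname{mes}N(g)\ge\operatorname{mes}N(f)+\theta/2.$$

Since $\theta$ does not depend on the integrand, finitely many repetitions give the result. □

*Proof of Theorem 2.1.* By (2.1), the tangent function of $W$ at every sufficiently distant point lies below $W$. Hence $W^{**}=W$ outside a ball, and $f_0=W^{**}$ belongs to $\mathfrak C$. Put

$$G=\{W-W^{**}<\epsilon/2\}.$$

This open set contains $\overline{\operatorname{Ext}f_0}$, because $W=W^{**}$ on $\operatorname{Ext}f_0$.

Enlarge each $\mathcal D_i$ to a countable dense set. Enumerate all triples $(i,\varphi,l)$, with $\varphi\in\mathcal D_i$ and $l\in\mathbb N$, as $(i_k,\varphi_k,l_k)$. Apply Lemmas 8.1 and 4.3 alternately. We obtain $f_k\in\mathfrak C$ with $\overline{\operatorname{Ext}f_k}\subset G$, compact sets $A_k\subset N(f_k,\varphi_k)$ with

$$\operatorname{mes}(\Omega_{i_k}\setminus A_k)\le3/l_k,$$

and the corresponding numbers $\delta_k$ and convex bodies. At each stage we put all previously obtained convex bodies into $\Xi$. We take the perturbations so small that $f_k$ converges uniformly to a convex function $f$ with

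$$\|f-f_0\|\le\epsilon/2,\qquad\|f-f_k\|\le\delta_k\quad(k\ge1).$$

The limit $f$ is affine on each of the convex bodies. Define

$$W_*=f+(W-W^{**}-\epsilon/2)_+.$$

Then $W_*$ is continuous, $\|W_*-W\|\le\epsilon$, $W_*\ge f$, and $W_*=f$ on $\overline G$.

Every $\xi$ is a convex combination of $n+1$ points of $G$ lying in one face of $f_k$. These points are bounded uniformly in $k$, by superlinear growth. Passing to the limit, we see that every face $F$ of $f$ equals $\operatorname{conv}(F\cap\overline G)$. In particular $W_*^{**}=f$.

Put

$$\mathcal B_i=\bigcap_{l\ge1}\ \bigcup_{k:\ i_k=i,\ l_k=l}\{\varphi\in W^{1,p}(\Omega_i):\ \|\varphi-\varphi_k\|_{W^{1,p}}<\delta_k\}.$$

This is a countable intersection of open dense sets, and it contains $\mathcal D_i$.

Let $\varphi\in\mathcal B_i$. By Lemma 4.3, there are countably many open sets $U_j$ covering almost all of $\Omega_i$, functions $v_j\in S(f,\varphi)$, and cells $F_j$ of $f$ such that $\nabla v_j\in\operatorname{int}F_j$ a.e. in $U_j$. For any $v\in S(f,\varphi)$, the function $f$ is affine on $[\nabla v,\nabla v_j]$ a.e. Hence

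$$\nabla v\in F_j\quad\text{a.e. in }U_j. \tag{8.1}$$

Given $v\in S(f,\varphi)$ and $s\in(0,1)$, put $m=(1-s)v+s\sum2^{-j}v_j$. Then $m\in S(f,\varphi)$, and $\nabla m\in\operatorname{int}F_j$ a.e. in $U_j$.

Cover almost all of $\Omega_i$ by disjoint balls $B$, each contained in some $U_j$ and satisfying $\operatorname{diam}B\cdot\operatorname{diam}F_j\le s$. On each ball use (F3) to replace $m$ by a function with the same boundary values and with gradient in $F_j\cap\overline G$. The integral of $f$ over the ball does not change, since $f$ is affine on $F_j$. By the growth of $f$, the resulting function $u$ belongs to $\varphi+W_0^{1,p}(\Omega_i)$. It satisfies $|u-m|\le s$ and

$$\int_{\Omega_i}W_*(\nabla u)=\int_{\Omega_i}f(\nabla u)=\int_{\Omega_i}f(\nabla m).$$

Since $W_*\ge f$, the function $u$ solves (2.2), and every solution of (2.2) lies in $S(f,\varphi)$.

Letting $s\to0$ proves (2). By Lemma 4.3, the convex set $S(f,\varphi)$ is not a singleton, so (2) shows that there are infinitely many solutions. This proves (1). Finally, $F_j=F_{j'}$ whenever $U_j$ meets $U_{j'}$, so (3) follows from (8.1). □

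*Proof of Proposition 2.2.* We have $W(0)=1$, and $W^{**}$ vanishes exactly on $[-e_1,e_1]$. An affine minorant of $W$ which vanishes at $0$ also vanishes at $\pm e_1$. It is therefore tangent to $W$ there, and so it is identically zero. It follows that $W^{**}$ is not affine on any segment $J=[0,s_0e_2]$ with $s_0>0$.

Choose $s_0$ so that $W-W^{**}>1/2$ on $J$. If $\|W_*-W\|$ is small, then $W_*>W_*^{**}$ on $J$, and $W_*^{**}$ is not affine on $J$. So $J$ contains a point $\xi\notin O(W_*^{**})$.

Take $\varphi(x)=\xi\cdot x$. By Jensen's inequality, every minimizer for $W_*^{**}$ has its gradient in the face $F(\xi)$, which lies in a hyperplane. Hence $\varphi$ is the only minimizer for $W_*^{**}$. The infima for $W_*$ and $W_*^{**}$ coincide by the relaxation theorem [10, Chapter 9]. Since $W_*(\xi)>W_*^{**}(\xi)$, the infimum for $W_*$ is not attained. □
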